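# The Fastest Descent of a Valley by Block Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast Block Coordinate Descent can travel down a straight quadratic valley when the blocks may be updated in any order and with any frequencies. An explicit speed limit holds for all schedules, and the best schedule reaches at least half of it. Both statements are sharp, and the greedy rule reaches at least a quarter. A valley in three scalar coordinates has an associated triangle, and we solve the problem exactly when this triangle has an angle above 160°. A fastest schedule then updates one coordinate at every second step and distributes the other two according to a circle rotation, whose rotation number maximizes an explicit concave function. This number is rational for almost every such valley. For uncountably many it is irrational, and then no periodic schedule is fastest. The phenomenon persists at nondegenerate minima: there are $3\times3$ positive definite matrices for which no periodic Gauss–Seidel ordering has the best worst-case convergence rate.

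**Keywords:** Block Coordinate Descent, Valley, Sturmian word, Lower spectral radius

**AMS Subject Classification (2010):** 37N30; 65K10; 65F10

## 1 Introduction

Suppose the argument of an objective function $f$ is split into blocks $x=(x_1;\dots;x_d)$. A **micro-step** of block coordinate descent (BCD) minimizes $f$ exactly over one block. The sequence $i_1,i_2,\dots$ of blocks used is the **schedule**. The usual schedule is cyclic, but nothing forces the blocks to be visited equally often.

Mohlenkamp, Young and Bárány [14] studied cyclic BCD in an infinite straight valley, as a model for the slow phases of alternating least squares. They computed the progress per pass for valleys with symmetric walls, and for maximally diagonal valleys with scalar blocks. They also found that the order of the first few steps matters, and that a greedy first step can move up the valley. These observations concern a bounded head start. We ask about the whole descent:

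1. How much speed can be gained by choosing the entire schedule?
2. What does a fastest schedule look like?

Earlier work on ordering mostly compares particular rules, such as cyclic, random, reshuffled and greedy selection [9, 16, 18, 19], or chooses the order within one pass [8]. We know of no earlier answer to either question.

In Section 2.2 we answer Question 1, up to a sharp factor of two, for all valleys and block sizes.

- There is an explicit speed limit $U$, and the optimal speed lies between $U/2$ and $U$.
- A single formula gives the cyclic speed in every valley. It contains both formulas of [14].

In Section 2.3 we answer Question 2 for an open set of valleys in $\mathbb R^3$, those whose associated triangle has an angle above 160°.

- The optimal speed has an explicit formula, and a schedule generated by a circle rotation attains it.
- Every rotation number in $(0,1)$ occurs. When it is irrational, every periodic schedule is strictly slower.

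In Section 3 we pass from valleys to sinks. We obtain three orthogonal projections in $\mathbb R^3$ whose lower spectral radius is not attained by any finite product. Section 4 discusses the implications.

Several ingredients have precedents. The inequality behind the speed limit is the one used for passive-aggressive learning [7], and our greedy estimate is the standard one [16]. Square-root frequencies are familiar from broadcast scheduling [2] and accelerated coordinate descent [1]. A factor of two between cyclic and random selection appears for special matrices in [9].

The optimality of evenly spread binary sequences goes back to Hajek [10], and the exchange of crossing paths in Section 3 is the method of Aubry and Le Daeron [3]. For words in two $2\times2$ matrices see [4, 6, 11, 15]. General sets of matrices can fail to attain their lower spectral radius [5, 6]. Here the maps are constrained to be exact coordinate minimizations, and every word in three letters is a competitor. The main new step is a deletion lemma that reduces this competition to a binary one.

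## 2 BCD Schedules in a Valley

### 2.1 The Model Problem

As in [14], let
$$f(x)=\epsilon v^\top x+\tfrac12x^\top Hx ,$$
where $\epsilon>0$, $|v|=1$, and $H$ is positive semi-definite with nullspace spanned by $v$. Every block $v_i$ is assumed nonzero, so every diagonal block $H_{ii}$ is invertible. Put
$$\ell_i=\sqrt{v_i^\top H_{ii}v_i},\qquad \ell=\sum_{i=1}^d\ell_i .$$

Factor $H=B^\top B$, where $B$ has full row rank and column blocks $B_i$. The vector $y=Bx$ is the position across the valley. The vectors $\nu_i=B_iv_i/\ell_i$ have unit length and satisfy $\sum\ell_i\nu_i=0$.

A micro-step in block $i$ projects $y$ orthogonally onto the affine subspace $F_i=\{y:B_i^\top y=-\epsilon v_i\}$. It replaces $y$ by $y'=y-\delta_i(y)$, where $\delta_i(y)=B_iH_{ii}^{-1}\nabla_{x_i}f$, and it lowers $f$ by $\frac12|\delta_i(y)|^2$. Since $v^\top\nabla f=\epsilon$, we have
$$\sum_i\ell_i\langle\nu_i,\delta_i(y)\rangle=\epsilon\qquad\text{for every }y. \tag{1}$$

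We are free to move the origin of the $y$-space. Let $P_i$ be the orthogonal projector onto the range of $B_i$, and let $-z_i$ be the point of $F_i$ nearest the origin. Then $\delta=\delta_i(y)=P_iy+z_i$ and $|y'|^2-|y|^2=|z_i|^2-|P_iy|^2$. Hence
$$|\delta|^2+|y'|^2-|y|^2=2\langle z_i,\delta\rangle, \tag{2}$$
$$|\delta|^2+2|y'|^2-2|y|^2=4|z_i|^2-|\delta-2z_i|^2\le4|z_i|^2. \tag{3}$$

Fix a starting point, and write $\delta_t$ for the $t$-th step. The **speed** of a schedule is
$$\limsup_{T\to\infty}\frac{f(x^0)-f(x^T)}{\epsilon T}=\limsup_{T\to\infty}\frac1{2\epsilon T}\sum_{t=1}^T|\delta_t|^2 .$$
Any sequence of successive projections onto finitely many affine subspaces of a Euclidean space is bounded [13]. Thus the speed is also the distance travelled along $-v$ per micro-step. We write $s^*$ for its supremum over all schedules.

### 2.2 A Speed Limit for $d\ge2$

**Theorem 2.1.** *Let $U=2\epsilon/\ell^2$.*

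1. *Every schedule has speed at most $U$.*
2. *Every cyclic order has speed $2\epsilon/(d\sum\ell_i^2)$.*
3. *If the blocks are drawn independently with probabilities $q_i>0$, the expected progress per step tends to $\epsilon/\sum(\ell_i^2/q_i)$. This equals $U/2$ for $q_i=\ell_i/\ell$.*
4. *The greedy rule, which always takes the largest decrease of $f$, has speed at least $U/4$.*

*Consequently $U/2\le s^*\le U$. Neither constant can be improved.*

*Proof.* Put $r=\epsilon/\ell$. The vector with blocks $(r/\ell_i)H_{ii}v_i-\epsilon v_i$ is orthogonal to $v$, so it equals $B^\top o$ for some $o$. With the origin at $o$ we have $z_i=r\nu_i$ for all $i$. Summing (3) gives $\sum_{t\le T}|\delta_t|^2\le4r^2T+2|y_0|^2$, which proves part 1. By (1), some block always has $|\delta_i(y)|\ge r$, which proves part 4.

The ranges of the $P_i$ span the $y$-space. A cyclic pass is therefore a strict contraction, and $y$ tends to a periodic orbit. On that orbit a pass changes $x$ by a null vector $-\sigma v$ of $B$, and $\sigma\ne0$ by (1). Its steps have lengths $|\sigma|\ell_i$, so $\epsilon\sigma=\frac12\sigma^2\sum\ell_i^2$. This proves part 2.

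Under random selection $\sum q_iP_i$ is positive definite. Hence $\mathbb E|y|^2$ stays bounded, and $\mathbb Ey$ tends to the point $m$ with $\sum q_i\delta_i(m)=0$. The expected increment of $x$ then tends to a null vector $-sv$, so $\delta_i(m)=s\ell_i\nu_i/q_i$. Substituting into (1) proves part 3. Fatou's lemma, with the upper bound from part 1, gives $s^*\ge U/2$.

By part 2, $s^*=U$ when all $\ell_i$ are equal. For the lower constant, take $N$ scalar blocks $\zeta=(\zeta_1;\dots;\zeta_N)$ and one further block $\omega\in\mathbb R^N$. Let
$$x^\top Hx=|\zeta-\omega|^2+\tau|\Pi\omega|^2,$$
where $\tau>0$ and $\Pi$ projects orthogonally onto $\mathbf 1^\perp$. Then $v=(\mathbf 1;\mathbf 1)/\sqrt{2N}$ and $U=4\epsilon/(1+\sqrt N)^2$.

Between two updates of $\omega$, each $\zeta_j$ moves at most once. If $\zeta$ moves by $\Delta$ in that time, its squared steps total $|\Delta|^2$. The next step in $\omega$ has squared length $\Delta^\top(I+\tau\Pi)^{-1}\Delta\ge|\Delta|^2/(1+\tau)$.

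To advance a distance $D$ in $T$ steps, each $\zeta_j$ must move by $D/\sqrt{2N}+O(1)$. By Cauchy–Schwarz the squared scalar steps total at least $ND^2/(2T)-O(1)$. All squared steps total $2\epsilon D+O(1)$, so
$$\frac{s^*}{U}\le\frac{1+\tau}{2+\tau}\,(1+N^{-1/2})^2 .$$
This tends to $1/2$ as $\tau\to0$ and $N\to\infty$. □

For a symmetric valley $\ell_i^2$ is proportional to $|v_i|^2(1-|v_i|^2)$. For a maximally diagonal valley with scalar blocks, $\sum\ell_i^2=\operatorname{trace}(H)/d$. Part 2 thus recovers the two progress formulas of [14].

### 2.3 The Case of Three Coordinates

#### 2.3.1 Formulation and main result

Let there be three scalar blocks. The $F_i$ are lines in the plane. They bound a triangle with inward normals $\nu_i$ and with sides proportional to $\ell_1,\ell_2,\ell_3$. Every triangle shape arises, even with $v=(1;1;1)/\sqrt3$, because rescaling the coordinates does not affect BCD.

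Number the sides so that side 1 is longest. Let $\alpha$ and $\beta$ be the angles it makes with sides 2 and 3, and let $\gamma=\pi-\alpha-\beta$. We call the valley **flat** if $\gamma>160^\circ$. Put
$$a=\cos^2\alpha=\frac{H_{12}^2}{H_{11}H_{22}},\qquad b=\cos^2\beta=\frac{H_{13}^2}{H_{11}H_{33}} .$$

Let $I,J\ge1$ be independent geometric random variables with $\mathbb P(I>i)=a^i$ and $\mathbb P(J>j)=b^j$. Define
$$\Psi(\rho)=\mathbb E\min\{\rho J,\,(1-\rho)I\},\qquad0\le\rho\le1 .$$
This function is concave, vanishes at the endpoints, and has a corner at every rational in $(0,1)$. It therefore has a unique maximizer $\rho^*\in(0,1)$.

The **rotation schedule** of slope $\rho$ is $c_1,1,c_2,1,\dots$, where
$$c_n=2\ \text{ if }\lfloor n\rho\rfloor>\lfloor(n-1)\rho\rfloor,\qquad c_n=3\ \text{ otherwise}.$$
For irrational $\rho$ the sequence $(c_n)$ is a Sturmian word.

**Theorem 2.2.** *In a flat valley, from any starting point,*
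$$s^*=\frac{\epsilon\sin^2\gamma}{2\ell_1^2}\,\Psi(\rho^*),$$
*and the rotation schedule of slope $\rho^*$ attains this speed. Any schedule whose progress per step converges to $s^*$ uses the three coordinates with frequencies $\frac12,\ \frac{\rho^*}2,\ \frac{1-\rho^*}2$. If $\rho^*$ is irrational, every eventually periodic schedule is strictly slower.*

We need some terminology. An **excursion** is a nonempty alternating word in the letters 2 and 3, followed by a 1. The excursions $21$ and $31$ are **short**, and all others are **long**. A **tour** is a finite concatenation of excursions. It is short if all its excursions are short.

Put
$$k_2=\sqrt{\frac{1-a}{1+a}},\qquad k_3=\sqrt{\frac{1-b}{1+b}} .$$
Changing $\epsilon$ only rescales the triangle. We may therefore assume that side 1 is the interval $[-1/k_2,1/k_3]$ of the horizontal axis, with side 2 at its left end and the triangle above it.

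Tours start at the origin. We write $\xi(w)$ for the endpoint of a tour $w$, which lies on the axis, and $|w|$ for its number of letters. Set
$$S(\rho)=\Big(\frac{\epsilon\sin\gamma}{\ell_1}\Big)^2\Psi(\rho),\qquad S_0=S(\rho^*),$$
$$G(w)=\sum_t|\delta_t|^2+\xi(w)^2,\qquad E(w)=S_0|w|-G(w).$$

*Proof of Theorem 2.2.* The argument rests on Lemmas 2.3 and 2.4, which are proved below.

Take the first $T$ letters of a schedule. Discard the $T_0$ letters that repeat their predecessor, since these do nothing. After adjusting the two ends we have a tour $w$ of length $T-T_0+O(1)$. Two successive projections onto different sides form a strict contraction. Trajectories are therefore uniformly bounded and forget their starting point geometrically, so $\sum_{t\le T}|\delta_t|^2=G(w)+O(1)$.

Repeated use of Lemma 2.4 gives a short tour $w'$, obtained from $w$ by deletions, with $E(w)\ge E(w')+\eta(|w|-|w'|)$. Let $\rho'$ be the proportion of $21$ among its excursions. By Lemma 2.3,
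$$S_0T-\sum_{t\le T}|\delta_t|^2\ \ge\ S_0T_0+\eta(|w|-|w'|)+\big(S_0-S(\rho')\big)|w'|-O(1).$$

The three terms on the right are nonnegative, so the speed is at most $S_0/(2\epsilon)$. Lemma 2.3 shows that the rotation schedule attains this value. If the left side is $o(T)$, then so is each of the three terms, which gives the stated frequencies. Finally, an eventually periodic schedule has convergent progress per step and rational frequencies. □

#### 2.3.2 Short tours

**Lemma 2.3.** *If a proportion $\rho$ of the excursions of a short tour $w$ are $21$, then $G(w)\le S(\rho)|w|+O(1)$, uniformly in $w$. Along the rotation schedule of slope $\rho\in(0,1)$ we have $G(w)/|w|\to S(\rho)$.*

*Proof.* By (1), the altitude to side 1 is $\epsilon/\ell_1$. The length $L$ of that side thus satisfies
$$L^2(1-a)(1-b)=(\epsilon\sin\gamma/\ell_1)^2 .$$
Parametrize the side by $t\in[0,1]$. The excursions $21$ and $31$ act by
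$$\phi_2(t)=at,\qquad\phi_3(t)=1-b(1-t). \tag{4}$$

By Pythagoras, their squared steps total $L^2(t^2-t'^2)$ and $L^2\big(t^2-t'^2+2(t'-t)\big)$ respectively, where $t'$ is the new position. Total leftward and rightward travel differ by at most 1. Hence $G(w)=2L^2\Lambda+O(1)$, where $\Lambda$ is the total leftward travel in $t$.

Write $w=c_11\cdots c_N1$. Iterating (4) gives
$$\Lambda=(1-a)(1-b)\sum_{m<n,\ c_m=3,\ c_n=2}a^ib^j+O(1),$$
where $i$ and $j$ count the twos and threes strictly between $c_m$ and $c_n$. The sum equals $\mathbb E\,M(I,J)$, where $M(I,J)$ is the number of such pairs with $i<I$ and $j<J$. Each two belongs to at most $J$ of these pairs, and each three to at most $I$. Therefore
$$M(I,J)\le N\min\{\rho J,(1-\rho)I\}.$$
Since $|w|=2N$, this proves the inequality.

Now take the rotation schedule. In any $n$ consecutive terms of $(c_n)$, the number of twos differs from $\rho n$ by less than 1. Suppose $\rho J\le(1-\rho)I$. Consider a two and the $J$-th three before it, with $i$ twos between them. The terms after that three, up to and including the given two, comprise $i+1$ twos and $J-1$ threes. Thus $i+1-\rho(i+J)<1$, which forces $i<I$. So all but finitely many twos belong to exactly $J$ pairs.

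The case $\rho J\ge(1-\rho)I$ is symmetric. Hence $M(I,J)/N$ tends to the minimum, and dominated convergence finishes the proof. □

#### 2.3.3 Deleting long excursions

**Lemma 2.4.** *For a flat valley there is $\eta>0$, depending continuously on $(\alpha,\beta)$, with the following property. Any tour containing a long excursion can be written as a product of tours $w=w_1uw_2$, where $u$ contains that excursion and*
$$E(w)\ge E(w_1w_2)+\eta|u| .$$

*Proof.* **A cut formula.** Let $\bar w$ be the tour obtained by reading $1w$ backwards and dropping the initial 1. Put $R_i=\mathrm{Id}-P_i$. Summing (2) along $w=i_1\cdots i_T$ gives
$$G(w)=2\sum_t\langle z_{i_t},\delta_t\rangle=2\sum_t|z_{i_t}|^2-2\sum_{s<t}\langle z_{i_t},R_{i_{t-1}}\cdots R_{i_{s+1}}z_{i_s}\rangle . \tag{5}$$
The $R_i$ are symmetric and $z_1=0$, so $G(\bar w)=G(w)$. Collecting the terms that straddle a cut gives
$$G(w_1w_2)=G(w_1)+G(w_2)-2\xi(w_1)\xi(\bar w_2). \tag{6}$$
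With $C(w)=E(w)-\xi(w)^2$, this becomes
$$E(w_1w_2)=C(w_1)+C(\bar w_2)+\big(\xi(w_1)+\xi(\bar w_2)\big)^2. \tag{7}$$
Moreover, $C(w)$ is the sum of the **excesses** of its excursions. An excursion $u$ leading from $\xi$ to $\xi'$ has excess
$$e=S_0|u|-\Big(\sum|\delta_t|^2+2\xi'^2-2\xi^2\Big).$$

**Short excursions.** Put $K=k_2+k_3$ and $m=(\xi+\xi')/2$. For the excursion $21$ we have $\xi'+1/k_2=a(\xi+1/k_2)$. It follows that
$$\xi=(1+k_2^2)m+k_2,\qquad\xi'=(1-k_2^2)m-k_2,\qquad e=2S_0-4+4k_2^2m^2. \tag{8}$$
For $31$, replace $k_2$ by $-k_3$.

Consider the rule that uses $21$ when $\xi\ge k_2-k_3$ and $31$ otherwise. By (8) it keeps $\xi$ in $[-K,K]$. It has $|m|\le k_3/(1+k_2^2)$ in the first case and $|m|\le k_2/(1+k_3^2)$ in the second. Its mean squared step therefore exceeds $2-2k_2^2k_3^2$, and Lemma 2.3 gives
$$\eta_0:=S_0-2+2k_2^2k_3^2>0 .$$
If $21$ ends outside $[-K,K]$, then $|m|>k_3$ by (8), so $e\ge2\eta_0$. The same holds for $31$.

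**Long excursions.** Flatness gives $a,b>0.883$. Since $k_2=\sin\alpha/\sqrt{1+a}$, and similarly for $k_3$, we have $K\le(\alpha+\beta)/1.37<0.26$. Hence $4K^2<0.28$ and $S_0>1.999$.

The point $(0,1)$ has distances $1$, $\sqrt{1+a}-\sqrt a$ and $\sqrt{1+b}-\sqrt b$ from the three lines. The last two have squares below $0.19$. Sum (3), with the origin moved to this point, over an excursion having $j\ge2$ letters before its final 1. Both ends lie on the axis, so
$$e\ge1.999(j+1)-4-0.76j\ge4K^2+0.06(j+1).$$

Put $\eta=\min(\eta_0,0.06)$. We have shown that an excursion $u$ ending outside $[-K,K]$ has $e\ge\eta|u|$. A long excursion has $e\ge4K^2+\eta|u|$ wherever it ends.

**The deletion.** Let $w=u_1\cdots u_N$ with $u_n$ long. Take the largest $p<n$ such that $w_1=u_1\cdots u_p$ has $|\xi(w_1)|\le K$. Take the smallest $q>n$ such that $w_2=u_q\cdots u_N$ has $|\xi(\bar w_2)|\le K$. These exist because the empty tour ends at 0. Let $u=u_{p+1}\cdots u_{q-1}$.

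Apply (7) at the cut following $u_n$, and drop the square. In the forward run, each of $u_{p+1},\dots,u_{n-1}$ ends outside $[-K,K]$. In the backward run, so does each of $\bar u_{q-1},\dots,\bar u_{n+1}$. Therefore
$$E(w)\ge C(w_1)+C(\bar w_2)+4K^2+\eta|u|\ge E(w_1w_2)+\eta|u| ,$$
where the last step uses (7) again. □

#### 2.3.4 Dependence on the valley

**Proposition 2.5.** *On the set of flat shapes $(\alpha,\beta)$, the function $\rho^*$ is continuous and takes every value in $(0,1)$. Each rational value is taken on a set with nonempty interior. The shapes with irrational $\rho^*$ form an uncountable set of Lebesgue measure zero.*

*Proof.* Continuity follows from uniqueness of the maximizer. Let $\beta\to0$ with $\alpha$ fixed. Then $\Psi(\rho)\to(1-\rho)\mathbb EI$ for each $\rho>0$. Since $\Psi(\rho^*)\le(1-\rho^*)\mathbb EI$, we get $\rho^*\to0$. Symmetrically, $\rho^*\to1$ as $\alpha\to0$. By connectedness every value occurs.

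For rational $\rho$, the one-sided derivatives $\Psi'_-(\rho)>\Psi'_+(\rho)$ are continuous in the shape. Along a path from $\rho^*<\rho$ to $\rho^*>\rho$, their sum changes sign. Near a zero of the sum we have $\Psi'_-(\rho)>0>\Psi'_+(\rho)$, and so $\rho^*=\rho$.

For the last claim, fix $b$ and restrict $a$ to a compact interval, on which $\rho^*\le\rho_1<1$. For irrational $\rho$ we have $\Psi'(\rho)=(1-a)g_\rho(a)$, where
$$g_\rho(a)=\sum_{i\ge1}a^{i-1}\,\mathbb E\big[J\,\mathbf 1_{\rho J<(1-\rho)i}-i\,\mathbf 1_{\rho J>(1-\rho)i}\big].$$
The coefficients are bounded by $i+\mathbb EJ$, and they tend to $\mathbb EJ$ uniformly for $\rho\le\rho_1$. Thus the $g_\rho$ form a normal family in the unit disc, and none of its limits is identically zero.

On our interval each $g_\rho$ is therefore a monic polynomial of degree at most some fixed $M\ge1$, times a function uniformly bounded away from zero. It follows that $\{|g_\rho|\le\tau\}$ has measure $O(\tau^{1/M})$.

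The fractions with denominator at most $n$ cut $(0,1)$ into at most $n^2$ gaps. Within one gap only the terms with $i+J>n$ depend on $\rho$. So $g_\rho$ varies there by $O(\theta^n)$, for a fixed $\theta<1$. An irrational $\rho^*$ satisfies $g_{\rho^*}(a)=0$, so the corresponding values of $a$ have measure $O(n^2\theta^{n/M})$. Let $n\to\infty$ and apply Fubini's theorem. □

## 3 BCD Schedules Near a Valley-like Sink

### 3.1 The Best Convergence Rate

Now let $f(x)=\frac12x^\top Ax$ with $A$ a positive definite $3\times3$ matrix. Write $A$ as the Gram matrix of vectors $n_1,n_2,n_3$. In the variable $\sum x_in_i$, a micro-step is the orthogonal projection $Q_i$ onto $n_i^\perp$. This is the Gauss–Seidel iteration for $A$, and also the Kaczmarz iteration with rows $n_i$.

For $w=i_1\cdots i_T$, let $Q_w=Q_{i_T}\cdots Q_{i_1}$ and let $\varrho(w)$ be its spectral radius. The best worst-case rate per micro-step is the lower spectral radius [5, (1.1)],
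$$\lambda(A)=\inf_w\|Q_w\|^{1/|w|}=\inf_w\varrho(w)^{1/|w|} .$$
Concatenating high powers of nearly minimizing words gives an infinite schedule with this rate. Call a finite word **optimal** if $\varrho(w)=\lambda^{|w|}$, that is, if repeating it periodically achieves the best rate.

**Theorem 3.1.** *Let $H$ be the Hessian of a flat valley with irrational $\rho^*$. Every neighborhood of $H$ contains uncountably many positive definite matrices that have no optimal word.*

Keep the normalization of Section 2.3.1, and write $z_i=r_i\nu_i$, so that $r_1=0$. For $\mu>0$ take
$$n_i=(\nu_i;\sqrt\mu\,r_i).$$
These vectors are independent, because $\sum\ell_ir_i=\epsilon$ by (1). As $\mu\to0$, their Gram matrix $A_\mu$ tends to $H$, up to a rescaling of the coordinates. Below, the shape ranges over a compact set of flat shapes, $\mu$ is sufficiently small, and the errors $O(\mu)$ are uniform.

*Proof of Theorem 3.1.* Lemmas 3.2 and 3.3 below show that $A_\mu$ has at most one optimal periodic schedule, up to shift. They also show that this is a rotation schedule whose slope satisfies $S(\rho)=S_0+O(\mu)$.

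By Proposition 2.5, there are flat shapes with a different $\rho^*$ arbitrarily near the shape of $H$. Join the shape of $H$ to one of them by a short segment, and fix a small $\mu$. Distinct points of the segment give distinct matrices, since $(A_\mu)_{12}=-\cos\alpha$ and $(A_\mu)_{13}=-\cos\beta$.

For rational $\rho$, let $X_\rho$ be the set of points of the segment at which slope $\rho$ is optimal. These sets are pairwise disjoint. They are closed, since optimality is a family of non-strict inequalities between continuous functions. For small $\mu$ no $X_\rho$ contains both endpoints, because one slope cannot nearly maximize $S$ at both.

Sierpiński's theorem [17] says that a compact interval is not a disjoint union of countably many proper closed subsets. The points lying in no $X_\rho$ must therefore be uncountable, since otherwise we could add them as singletons. At these points there is no optimal word. □

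### 3.2 Reduction to Short Tours

**Lemma 3.2.** *For small $\mu$, every optimal word for $A_\mu$ is a cyclic shift of a short tour. If a rotation schedule of rational slope $\rho$ is optimal, then $S(\rho)=S_0+O(\mu)$.*

*Proof.* Put $\hat y=(\sqrt\mu\,y;1)$. A direct computation gives
$$Q_i\hat y=\big(1-\mu\langle z_i,\delta_i(y)\rangle+O(\mu^2)\big)\,\widehat{y'} .$$
The map $y\mapsto y'$ is $O(\mu)$-close to the projection onto $F_i$, in $C^1$ on bounded sets. Products of two different projections are strict contractions. Hence the perturbed trajectories of tours are bounded, stay within $O(\mu)$ of the valley trajectories, and attract their neighbors geometrically.

Write $Q_w\hat0=Z(w)\,\hat y$, where $y$ is the point $\xi_\mu(w)$ of the axis. Since the $Q_i$ are symmetric and $Q_1\hat0=\hat0$,
$$Z(w_1w_2)=Z(w_1)Z(w_2)\big(1+\mu\,\xi_\mu(w_1)\xi_\mu(\bar w_2)\big). \tag{9}$$
The attracting fixed point $\xi_w=\lim_n\xi_\mu(w^n)$ gives the dominant eigenvector of $Q_w$. Therefore
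$$\varrho(w)=Z(w)\big(1+\mu\,\xi_w\,\xi_\mu(\bar w)\big). \tag{10}$$

By (5), $\frac2\mu\log Z(w)=-G(w)+O(\mu|w|)$. Apply this to $w^n$ and let $n\to\infty$. We find that $-\frac2{\mu|w|}\log\varrho(w)$ is within $O(\mu)$ of the mean squared step of the periodic schedule $w$ in the valley.

A word that omits a letter has $\varrho=1$. Removing an immediate repetition, also cyclically, shortens a word without changing $\varrho$. So only tours need be considered, up to cyclic shift. Theorem 2.2 and Lemma 2.3 now give
$$-\tfrac2\mu\log\lambda=S_0+O(\mu),$$
and the second claim follows.

Put $E_\mu(w)=\frac2\mu\log\big(Z(w)/\lambda^{|w|}\big)$. By (10), $E_\mu$ is bounded below on all tours, and it is bounded on the powers of an optimal tour.

Consider a deletion from $w_1uw_2$ to $w_1w_2$. Apply (9) to both tours at the cut before $w_2$. The factor $Z(w_2)$ cancels, and $Z(w_1u)/Z(w_1)$ is a product of $|u|$ one-step multipliers. Comparing with (5) and (6) gives
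$$E_\mu(w_1uw_2)-E_\mu(w_1w_2)=E(w_1uw_2)-E(w_1w_2)+O(\mu|u|).$$
For small $\mu$, each deletion from Lemma 2.4 therefore lowers $E_\mu$ by at least $\eta|u|/2$.

If an optimal tour $w$ contained a long excursion, we could lower $E_\mu(w^n)$ by at least $\eta n/2$. This is impossible for large $n$. □

### 3.3 Uniqueness of the Optimal Periodic Schedule

**Lemma 3.3.** *For small $\mu$, an optimal short tour generates a shift of a rotation schedule. Two different slopes cannot both be optimal.*

*Proof.* The perturbed short excursions fix the same vertices as before. They act on side 1 by increasing contractions $\phi_2,\phi_3$, with derivatives bounded away from zero, and
$$\phi_2<\phi_3,\qquad\phi_2\circ\phi_3<\phi_3\circ\phi_2 . \tag{11}$$
These inequalities hold strictly for the maps (4), so they persist for small $\mu$.

Encode $c_11\cdots c_N1$ as a path $h:\{0,\dots,N\}\to\mathbb Z$. The path rises by 1 at step $n$ if $c_n=2$ and stays level otherwise. Let $\mathcal E(h)$ be $\log Z$ of the tour.

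Raising $h$ by 1 at an interior site $i$ changes $(c_i,c_{i+1})$ from $(3,2)$ to $(2,3)$. At an end site, only the one existing letter changes. Suppose that $h$ can be raised at $i$ and also at $j>i$. Then $c_{i+1}=2$ and $c_j=3$, so $j\ge i+2$.

Cut the tour after its $(i+1)$-st excursion. By (11), the first raise increases $\xi_\mu(w_1)$ and the second decreases $\xi_\mu(\bar w_2)$. The function $\Gamma(\xi,\xi')=\log(1+\mu\xi\xi')$ has positive mixed derivative. By (9), the mixed second difference of $\mathcal E$ for the two raises is at most $-\kappa\theta^{\,j-i}$. Here $\kappa,\theta>0$ do not depend on $h$ or $N$.

Given two paths $h,h'$, each is reached from their minimum $h\wedge h'$ by single raises, and the two sets of raised sites are disjoint. Summing the mixed differences over the resulting grid gives
$$\mathcal E(h)+\mathcal E(h')-\mathcal E(h\vee h')-\mathcal E(h\wedge h')\ \ge\ \kappa\sum_{h(i)>h'(i)}\ \sum_{h(j)<h'(j)}\theta^{|i-j|}. \tag{12}$$

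Let $h$ be the bi-infinite path of an optimal tour, and let $h'(n)=h(n+m)-k$ for integers $m,k$. Restrict both to $[0,N]$. By (9) and (10), $\mathcal E(h)$ and $\mathcal E(h')$ equal $2N\log\lambda+O(1)$, while every path has $\mathcal E\ge2N\log\lambda-O(1)$. The left side of (12) is thus bounded above. If the periodic function $h-h'$ took both signs, the right side would grow linearly in $N$.

Hence, for each $m$, the values of $h(n+m)-h(n)$ differ by at most 1. In other words, $(c_n)$ is balanced. A periodic balanced word is a shift of the rotation word with the same frequency [12, Chapter 2]. This proves the first claim.

Suppose that slopes $\rho<\rho'$ are both optimal, and let $q$ be a common denominator. Let $u$ and $w$ be the tours encoded on $[0,q]$ by $h(n)=\lfloor\rho n\rfloor$ and $h'(n)=\lfloor\rho'n\rfloor$. On $[-Nq,Nq]$, the paths $h$, $h'$, $h\vee h'$, $h\wedge h'$ encode $u^{2N}$, $w^{2N}$, $u^Nw^N$, $w^Nu^N$ respectively. The right side of (12) is at least $\kappa\theta^{2q}$. Using (9) and letting $N\to\infty$, we obtain
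$$\Delta:=\Gamma(\xi_u,\xi_{\bar w})+\Gamma(\xi_w,\xi_{\bar u})-\Gamma(\xi_u,\xi_{\bar u})-\Gamma(\xi_w,\xi_{\bar w})<0 .$$
But (9) and (10) also give
$$\log\varrho(u^Nw^N)-N\log\varrho(u)-N\log\varrho(w)\longrightarrow\Delta .$$
For large $N$ the word $u^Nw^N$ then has a rate below $\lambda$, a contradiction. □

## 4 Discussion and Implications

### 4.1 Primary Conclusions

- Up to a factor of two, the best speed in a valley is determined by $\epsilon$ and the single number $\ell$.
- Cyclic BCD is exactly twice as fast as uniform random selection. It meets the speed limit precisely when all $\ell_i$ agree.
- The poor greedy first step found in [14] has a limited long-term counterpart: no schedule is more than four times as fast as the greedy rule.
- Three coordinates already suffice to rule out every periodic schedule as the fastest, both in a valley and at a nondegenerate sink.

The exact solution covers flat valleys only. We have not optimized the threshold of 160°, but some restriction is needed. For an equilateral triangle the cyclic order meets the speed limit, whereas the formula of Theorem 2.2 gives a smaller value. The symmetric valleys of [14] have acute triangles, and for them we obtain only Theorem 2.1.

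### 4.2 Algorithmic Implications

The cyclic order reaches the fraction $\ell^2/(d\sum\ell_i^2)$ of the speed limit. Since $\sum\ell_i\nu_i=0$, each $\ell_i$ is at most $\ell/2$, so this fraction is at least $2/d$. It approaches $2/d$ when two blocks dominate. In that case sampling with probabilities $\ell_i/\ell$ is faster by a factor approaching $d/4$. A cyclic pass reveals these probabilities, because in the limit its $i$-th micro-step lowers $f$ by an amount proportional to $\ell_i^2$.

Rescheduling cannot remove the effect of narrowness, however. The speed limit is inversely proportional to the size of $H$, just as the cyclic speed is. Exceeding it requires a different kind of step, such as over-relaxation or extrapolation.

## References

[1] Z. Allen-Zhu, Z. Qu, P. Richtárik, and Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. In *Proc. ICML*, 2016.

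[2] M. H. Ammar and J. W. Wong. The design of teletext broadcast cycles. *Performance Evaluation*, 5:235–242, 1985.

[3] S. Aubry and P. Y. Le Daeron. The discrete Frenkel–Kontorova model and its extensions I. *Physica D*, 8:381–422, 1983.

[4] V. D. Blondel, J. Theys, and A. A. Vladimirov. An elementary counterexample to the finiteness conjecture. *SIAM J. Matrix Anal. Appl.*, 24:963–970, 2003.

[5] J. Bochi and I. D. Morris. Continuity properties of the lower spectral radius. *Proc. London Math. Soc.*, 110:477–509, 2015.

[6] T. Bousch and J. Mairesse. Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture. *J. Amer. Math. Soc.*, 15:77–111, 2002.

[7] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer. Online passive-aggressive algorithms. *J. Mach. Learn. Res.*, 7:551–585, 2006.

[8] O. Darwin, A. Jha, S. Roy, D. Seifert, R. Steele, and L. Stigant. Non-optimality of the greedy algorithm for subspace orderings in the method of alternating projections. arXiv:1706.06144, 2017.

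[9] M. Gürbüzbalaban, A. Ozdaglar, P. A. Parrilo, and N. D. Vanli. When cyclic coordinate descent outperforms randomized coordinate descent. In *Advances in Neural Information Processing Systems 30*, 2017.

[10] B. Hajek. Extremal splittings of point processes. *Math. Oper. Res.*, 10:543–556, 1985.

[11] T. Jørgensen and K. Smith. On certain semigroups of hyperbolic isometries. *Duke Math. J.*, 61:1–10, 1990.

[12] M. Lothaire. *Algebraic Combinatorics on Words*. Cambridge University Press, 2002.

[13] R. Meshulam. On products of contractions. *Discrete Math.*, 154:307–310, 1996.

[14] M. Mohlenkamp, T. R. Young, and B. Bárány. Transient dynamics of block coordinate descent in a valley. *Int. J. Numer. Anal. Model.*, 17(4):557–591, 2020.

[15] I. D. Morris and N. Sidorov. On a devil's staircase associated to the joint spectral radii of a family of pairs of matrices. *J. Eur. Math. Soc.*, 15:1747–1782, 2013.

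[16] J. Nutini, M. Schmidt, I. Laradji, M. Friedlander, and H. Koepke. Coordinate descent converges faster with the Gauss–Southwell rule than random selection. In *Proc. ICML*, 2015.

[17] W. Sierpiński. Un théorème sur les continus. *Tôhoku Math. J.*, 13:300–303, 1918.

[18] R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.*, 185:487–520, 2021.

[19] Tight complexity of randomly permuted coordinate descent. Preprint, arXiv:2612.09654, 2026.
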